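# Exact sample complexity of multiple kernel learning: A sharp threshold set by sparsity and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of samples that sparse multiple kernel learning (MKL) requires, including the leading constant. The dictionary consists of $M$ normalized kernels with arbitrary spectra, $d$ of which are active. The inputs may be independent or correlated through a well-conditioned Gaussian copula. We show that one equation in the eigenvalues gives the minimax prediction error up to a constant factor, with the sample size located to within a factor arbitrarily close to one. As a consequence, learning has a sharp threshold. For identical kernels on independent inputs, the learnable fraction of the signal jumps there from zero to one. If the eigenvalues decay as $j^{-1/s}$, the truth has smoothness $q$, and $M\gg d$ is polynomial in $d$, the threshold is $\frac{2s}{1+q}\,d\log(M/d)/\log\log(M/d)$, with or without noise. In contrast, $\ell_1$ and elastic-net MKL can learn nothing from $o(d\log(M/d))$ samples, however smooth the truth is.

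## 1. Introduction

The accuracy of a kernel method depends on its kernel. *Multiple kernel learning* (MKL) lets the data assemble the kernel from a dictionary of $M$ candidates [Lanckriet et al. (2004), Bach, Lanckriet and Jordan (2004)]. In the sparse setting, the regression function is a sum of $d$ components, each belonging to the reproducing kernel Hilbert space (RKHS) of one candidate.

Learning rates for this setting were obtained by Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012). Suzuki and Sugiyama (2013) brought the smoothness $q$ of the truth into the analysis. For eigenvalues of order $j^{-1/s}$ and components of bounded norm, their rate is

$$
d\,n^{-1/(1+\tilde s)}+\frac{d\log M}{n},\qquad \tilde s=\frac{s}{1+q}. \tag{1}
$$

By comparing upper bounds for two regularizers, they also suggested that sparsity and smoothness trade off against each other. Tan and Zhang (2019) and Yao and Zhang (2020) later weakened the conditions on the sample size $n$.

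The rate (1) describes the end of the learning curve, where the error is already below the noise level. It does not say when learning begins. Indeed, the signal has variance of order $d$, and (1) divided by $d$ does not involve $d$ at all.

In this paper, we find where learning begins and how the error falls afterwards. Put $L=\log(M/d)$, and let $L\to\infty$ with $M$ polynomial in $d$. For two standard types of eigenvalue decay, the critical sample sizes are

$$
n^*\sim\frac{2s}{1+q}\cdot\frac{dL}{\log L}\qquad(\mu_j\asymp j^{-1/s}),
$$

$$
n^*\sim 2d\sqrt{\frac{L}{(1+q)b}}\qquad(\log(1/\mu_j)\sim bj).
$$

Thus sparsity and smoothness obey an exact trade-off that concerns all estimators. The reason is that the high frequencies of the active components cannot be resolved, and they hide which kernels are active.

The contributions of the paper are the following.

(a) For a dictionary with *arbitrary and different spectra*, we characterize the minimax prediction error by an explicit equation (Theorem 2). The sample sizes in the upper and lower bounds differ by a factor arbitrarily close to one.

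(b) We deduce a *sharp threshold* (Theorem 3), which is all-or-nothing for identical spectra (Theorem 4). In the two cases above, it does not move when the inputs are correlated through a Gaussian copula, or when independent inputs are observed without noise.

(c) We show that $\ell_1$ and elastic-net MKL miss the threshold by an *unbounded factor* (Theorem 7).

Table 1 places these results among the closest earlier ones.

**Table 1.** *The present analysis and earlier analyses*

| | Components | Result | Sharp sample size |
|---|---|---|---|
| Suzuki and Sugiyama (2013) | polynomial spectrum | rate (1) for $n\gtrsim d^2\log^2M$ | no |
| Verzelen (2012) | linear | risk $\sigma^2e^{\Theta(dL/n)}$ for $n\ll dL$ | no |
| Reeves, Xu and Zadik (2019) | linear, binary coefficients | $n^*=2dL/\log(1+d/\sigma^2)$ | yes |
| This paper | arbitrary spectra | prediction error and $n^*$ | yes |

## 2. Preliminaries

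This section sets up the problem and lists the assumptions.

### 2.1. Formulation

We observe

$$
y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$

where $x_i\sim\Pi$ and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent and $\sigma\ge0$. We write $\|\cdot\|$ for the $L_2(\Pi)$-norm of a function and for the Euclidean norm of a vector.

Let $k_1,\dots,k_M$ be measurable kernels with separable RKHSs $\mathcal H_m$. The integral operator $T_m$ of $k_m$ has eigenvalues $\mu_{1,m}\ge\mu_{2,m}\ge\dots\ge0$ and orthonormal eigenfunctions $\phi_{j,m}$.

Fix $q\ge0$ and put $a_{j,m}=\mu_{j,m}^{1+q}$. As in Suzuki and Sugiyama (2013), an active component has the form $f_m=T_m^{q/2}g_m$, and we take $\|g_m\|_{\mathcal H_m}\le1$. In coordinates,

$$
f_m=\sum_j\theta_{j,m}\phi_{j,m},\qquad\sum_j\theta_{j,m}^2/a_{j,m}\le1, \tag{2}
$$

where $\theta_{j,m}=0$ whenever $a_{j,m}=0$.

The letters $S,T$ denote $d$-element subsets of $\{1,\dots,M\}$, called *supports*. Let $\mathcal F_S$ consist of the sums $\sum_{m\in S}f_m$ of components satisfying (2), and let $\mathcal F=\bigcup_S\mathcal F_S$. This is the sparse $\ell_\infty$-mixed-norm ball. We study the minimax risk

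$$
\mathcal R_n=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathrm E\|\hat f-f^*\|^2 .
$$

The minimax error in predicting a new response is $\sigma^2+\mathcal R_n$.

### 2.2. Notation and assumptions

We identify $f$ with the tuple of its components, and write $f_A=\sum_{m\in A}f_m$ and $\|f\|_\oplus^2=\sum_m\|f_m\|^2$. Thus $\|f\|_\oplus$ is the Euclidean norm of the coefficients. A constant $\kappa\ge1$ is fixed throughout.

**Assumption 1 (Normalization).** For all $m$, $\sup_xk_m(x,x)\le1$ and $a_{1,m}\ge1/\kappa$.

Since $\sum_j\mu_{j,m}\phi_{j,m}(x)^2\le k_m(x,x)$, every component (2) is bounded by 1, and

$$
\sum_ja_{j,m}\phi_{j,m}(x)^2\le1,\qquad\sum_ja_{j,m}\le1,\qquad a_{j,m}\le1/j. \tag{3}
$$

We assume no rate of spectral decay and no sup-norm interpolation inequality.

**Assumption 2 (Design assumption).** For all $f,f'\in\mathcal F$, the difference $\Delta=f-f'$ satisfies:

- (A2-1) $\kappa^{-1}\|\Delta\|_\oplus^2\le\|\Delta\|^2\le\kappa\|\Delta\|_\oplus^2$;
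- (A2-2) $\sup_{z\in\mathbb R}\Pi(|\Delta-z|\le1)\le\kappa/\|\Delta\|_\oplus$.

The first part is a sparse eigenvalue condition. The second says that a sum of many components does not concentrate on a short interval. Some such condition is needed for a sharp constant. For example, moving half of the mass of $\Pi$ to a point where all kernels vanish preserves (A2-1), but wastes half of the sample.

We call the model *additive* if $x=(x^{(1)},\dots,x^{(M)})$, the kernel $k_m$ depends only on $x^{(m)}$, and all functions in $\mathcal H_m$ have mean zero. The following lemma is proved in Appendix A.

**Lemma 1.** *An additive model with $\sup_xk_m(x,x)\le1$ satisfies Assumption 2 in each of the following cases.*

*(i) The $x^{(m)}$ are independent. Then $\kappa$ is universal.*

*(ii) The $x^{(m)}$ are functions of the respective coordinates of a Gaussian vector whose correlation matrix satisfies $\lambda I\preceq\Sigma\preceq\lambda^{-1}I$. Then $\kappa$ depends only on $\lambda$.*

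The spectra enter our results through the following sequence. For a support $S$, let

$$
\tau_1(S)\ge\tau_2(S)\ge\cdots\quad\text{be the decreasing rearrangement of }\ (a_{j,m}/j)_{m\in S,\,j\ge1}.
$$

By (3), $\sum_i\tau_i(S)\le d$, and at most $d/\sqrt t$ terms are at least $t$. Hence

$$
\tau_i(S)\le\min\{d/i,\ d^2/i^2\}. \tag{4}
$$

The last assumption refers to a sample size $N$.

**Assumption 3 (Resolution assumption).** At least one of the following holds:

- (A3-1) $\sigma\ge1/\kappa$;
- (A3-2) the model is additive with independent inputs, and $N\tau_N(S)\ge(\log N)^2$ for all $S$.

Condition (A3-1) is the usual setting of MKL theory. Condition (A3-2) allows $\sigma=0$.

## 3. Sample complexity analysis

We now state the main results.

### 3.1. The minimax prediction error of an arbitrary dictionary

For $r>0$, define

$$
w_N(S,r)=\prod_{i=1}^N\min\Big\{1,\frac{\sigma^2+N\tau_i(S)}{r}\Big\}^{1/2},\qquad Z_N(r)=\sum_{|S|=d}w_N(S,r).
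$$

Let $r_N$ be the largest solution of

$$
Z_N(r)=1. \tag{5}
$$

The function $Z_N$ is continuous and nonincreasing, and it tends to zero. Moreover, $w_N(S,r)=1$ for $r\le\sigma^2+N\tau_N(S)$. So $r_N$ exists under Assumption 3, and

$$
r_N\ge\sigma^2+N\tau_N(S)\quad\text{for all }S. \tag{6}
$$

Informally, $w_N(S,r)$ is the chance that the kernels in $S$ explain $N$ unrelated residuals of variance $r$. Equation (5) then marks the level at which accidental explanations disappear.

**Theorem 2 (Minimax prediction error).** *For every $\gamma\in(0,1/2]$, there are positive constants $c,C,N_0$, depending only on $\kappa$ and $\gamma$, with the following property. If $N\ge\max\{d,N_0\}$ and Assumptions 1–3 hold, then*

$$
\mathcal R_n\le C\min\{r_N,d\}\qquad\text{for all }n\ge(1+\gamma)N, \tag{7}
$$

$$
\sigma^2+\mathcal R_n\ge c\min\{r_N,d\}\qquad\text{for all }n\le(1-\gamma)N. \tag{8}
$$

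The proof is given in Appendices B and C. Since $r_N\ge\sigma^2$, these are matching bounds on the prediction error when $\sigma^2\le d$. The constants do not depend on $M$, $d$, $q$ or the spectra. The theorem does not describe $\mathcal R_n$ after it has dropped below $\sigma^2$, which is the regime of (1).

### 3.2. Sharp threshold

Consider a sequence of problems with fixed $\kappa$, with $d\to\infty$, and with $\sigma^2/d\to0$. Define

$$
n^*=\min\{N\ge d:\ Z_N(d)<1\}.
$$

This is finite by (4). In this subsection, Assumptions 1 and 2 hold, and Assumption 3 holds for $n^*-1\le N\le2n^*$.

**Theorem 3 (Sharp threshold).** *Suppose $n^*/d\to\infty$, and fix $\gamma\in(0,1/2]$. If $n\ge(1+\gamma)n^*$, then $\mathcal R_n/d\to0$. If $n\le(1-\gamma)n^*$, then $\liminf\mathcal R_n/d>0$.*

When the spectra coincide, the threshold takes a simple form, and nothing can be learned below it.

**Theorem 4 (All-or-nothing).** *Suppose $a_{j,m}=a_j$ for all $m$. Let*

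$$
J^*=\min\Big\{J:\ \prod_{j=1}^J\max\{a_j,\sigma^2/d\}\le(d/M)^2\Big\},
$$

*and suppose $J^*\to\infty$. Then $n^*\sim dJ^*$ and $n^*=o(dL)$. If the model is also additive with independent inputs, then for each fixed $\gamma\in(0,1/2]$,*

$$
\frac{\mathcal R_n}{a_1d}\to\begin{cases}1,&n\le(1-\gamma)dJ^*,\\[2pt]0,&n\ge(1+\gamma)dJ^*.\end{cases}
$$

Here $a_1d$ is the maximal risk of the estimator $\hat f=0$. Both theorems are proved in Appendix D.

## 4. Evaluation of the threshold

In this section, Assumptions 1 and 2 hold, $q$ and $\sigma$ are fixed, $L\to\infty$, and $\log M=O(\log d)$. We require $\sigma>0$ unless the model is additive with independent inputs.

**Corollary 5.** *Suppose $\mu_{j,m}=\mu_j$ for a fixed sequence $(\mu_j)$. Fix $t>1$ and let $n\sim tn^*$.*

*(i) If $\mu_j\asymp j^{-1/s}$, then*

$$
n^*\sim\frac{2\tilde s\,dL}{\log L},\qquad\mathcal R_n=d\,L^{-(1-1/t)/\tilde s+o(1)}.
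$$

*(ii) If $\log(1/\mu_j)\sim bj$ and $\tilde b=(1+q)b$, then*

$$
n^*\sim2d\sqrt{L/\tilde b},\qquad\mathcal R_n=d\exp\big\{-(2+o(1))(t-1)\sqrt{\tilde bL}\big\}.
$$

*Proof.* The sum $\frac12\sum_{j\le J}\log(1/a_j)$ is asymptotic to $J\log J/(2\tilde s)$ in case (i) and to $\tilde bJ^2/4$ in case (ii). It therefore reaches $L$ at $J\sim2\tilde sL/\log L$ and at $J\sim2(L/\tilde b)^{1/2}$, respectively. For $j$ up to any constant multiple of these values, $a_j=d^{-o(1)}$. Hence $\sigma^2/d$ is negligible, and $N\tau_N(S)=d^{1-o(1)}$ in the relevant range, as (A3-2) requires. Theorem 4 gives $n^*$.

Now let $N\sim tn^*$ and $u>0$. We have $\tau_i(S)=a_j/j$ with $j=\lceil i/d\rceil$. Substitution gives, in the two cases,

$$
\log Z_N(dL^{-u})=dL\{1-t(1-\tilde su)_++o(1)\},
$$

$$
\log Z_N\big(de^{-2u\sqrt{\tilde bL}}\big)=dL\{1-(t-u)_+^2+o(1)\}.
$$

The signs change at $u=(1-1/t)/\tilde s$ and at $u=t-1$, which determines $r_N$. Both values are continuous in $t$. Apply Theorem 2 and let $\gamma\downarrow0$. ∎

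Case (i) covers Sobolev kernels, and case (ii) covers Gaussian kernels on Gaussian inputs. The formulas do not involve $\sigma$, so by rescaling they do not involve the radius in (2) either. They therefore also hold for the sparse $\ell_p$-mixed-norm ball of radius $d^{1/p}$, for any $p\ge1$, when the norms $\|g_m\|_{\mathcal H_m}$ are capped by a constant at least one.

Dictionaries with different spectra show a further effect.

**Corollary 6.** *Let $\sigma>0$ and $\alpha>0$. Suppose that $d_1=\lceil dL^{-\alpha}\rceil$ kernels have $\mu_{j,m}\asymp j^{-1/s}$ and all the others have rank one. Then*

$$
n^*\sim\frac{2\tilde s}{1+\alpha(1+\tilde s)}\cdot\frac{dL}{\log L}.
$$

*Proof.* Put $\vartheta=(1+\alpha(1+\tilde s))/\tilde s$. There are $e^{(1-o(1))dL}$ supports that contain all $d_1$ kernels of infinite rank. For these supports and $d\le N\le dL$,

$$
N\tau_N(S)/d\gtrsim(N/d)(N/d_1)^{-1-1/\tilde s}\gtrsim L^{-\vartheta}.
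$$

Hence $Z_N(d)\ge1$ whenever $d\le N\le(1-\epsilon)2dL/(\vartheta\log L)$.

Conversely, let $N\asymp dL/\log L$. For every $S$ and $i\ge\epsilon N$, we have $\tau_i(S)\lesssim((i-d)/d_1)^{-1-1/\tilde s}$, so $(\sigma^2+N\tau_i(S))/d\le L^{-\vartheta+o(1)}$. Therefore

$$
\log Z_N(d)\le d(L+1)-\tfrac12(1-\epsilon-o(1))N\vartheta\log L.
$$

Let $\epsilon\downarrow0$. ∎

With rank-one kernels alone, $O(d)$ samples suffice (see Section 5). Thus adding $o(d)$ nonparametric kernels multiplies the sample complexity by a factor of order $L/\log L$.

## 5. Comparison with existing bounds

The upper bounds of Suzuki and Sugiyama (2013) assume $\sqrt n\,\xi_n^2d\lesssim1$ for a quantity $\xi_n^2\ge\log(M)/n$. This forces $n\gtrsim d^2\log^2M$. Tan and Zhang (2019) and Yao and Zhang (2020) treat smaller samples for convex estimators under compatibility conditions. Ferrere, Gamboa and Loubes (2026) treat a growing number of dependent components without sparsity. These works give rates, and none locates the sample size at which learning becomes possible. Corollary 5 also shows that (1) cannot extend to that range: at $n=2n^*$, the relative error is a negative power of $\log(M/d)$ rather than of $n$.

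The closest results concern linear models with Gaussian design. Verzelen (2012) found that the minimax risk grows as $\sigma^2\exp(CdL/n)$ when $n\ll dL$, with $C$ unspecified. For rank-one kernels, (5) gives

$$
r_N=\sigma^2\binom Md^{2/(N-d)}
$$

as long as this value is at most $N/\kappa$. This has the same form, with the exponent identified.

Reeves, Xu and Zadik (2019) proved an all-or-nothing transition at $2dL/\log(1+d/\sigma^2)$ for binary coefficients and $d\le M^{1/2-\delta}$. Theorem 4 reduces to the same expression for rank-one kernels. In both linear results, the noise is what limits the information in a sample. In Corollary 5, the noise is irrelevant and the spectrum takes its place. The idea that an unresolved tail acts as noise appears in sparse recovery in Price and Woodruff (2012). Here the size of the tail depends on $n$ and on the support, and equation (5) accounts for both.

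## 6. Discussion about $\ell_1$ and elastic-net regularization

The estimator behind (7) searches over all supports and uses the eigensystems of the kernels. We now ask whether the convex estimator

$$
\hat f\in\arg\min_{f_m\in\mathcal H_m}\ \|y-f\|_n^2+\sum_{m=1}^M\big(\lambda_1\|f_m\|_n+\lambda_2\|f_m\|_{\mathcal H_m}+\lambda_3\|f_m\|_{\mathcal H_m}^2\big) \tag{9}
$$

can replace it. Here $\|\cdot\|_n$ is the empirical $L_2$-norm.

Let $\Theta$ be the set of nonzero $(\lambda_1,\lambda_2,\lambda_3)\in[0,\infty)^3$ with $\lambda_2\ge\lambda_1\sqrt{\log(n)/n}$. It contains every tuning with $\lambda_1=0$. For the truth below and large $n$, it also contains the elastic-net tuning of Suzuki and Sugiyama (2013).

**Theorem 7.** *Consider an additive model with i.i.d. coordinates and a common kernel satisfying Assumption 1. Let $\sigma=O(1)$, $L\to\infty$, $\log M=O(\log d)$ and $d\le n=o(dL)$. For $f^*=\sqrt{a_1}\sum_{m\le d}\phi_1(x^{(m)})$, the solutions of (9) satisfy*

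$$
\inf_{(\lambda_1,\lambda_2,\lambda_3)\in\Theta}\|\hat f-f^*\|^2\ge(1-o_p(1))\|f^*\|^2 .
$$

The proof is in Appendix E. This truth uses only the first eigenfunction, so it is as smooth as possible. Even with oracle tuning in $\Theta$, (9) needs more samples than the optimum by a factor of order at least $\log L$ in case (i) of Corollary 5, and $\sqrt L$ in case (ii).

We do not know whether a polynomial-time method can reach $n^*$. Evidence from linear regression suggests that none can [Gamarnik and Zadik (2022)].

## 7. Conclusion

Equation (5) determines the minimax prediction error of sparse MKL for arbitrary spectra, with a sharp constant in the sample size. It yields a threshold at which learning begins, and it quantifies how smoothness compensates for the number of active kernels. At that threshold, $\ell_1$ and elastic-net regularization gain nothing from smoothness. Adaptation to unknown spectra, and noiseless problems outside (A3-2), remain open.

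## Appendix A: Proof of Lemma 1

The components of $\Delta$ are centered and bounded by 2. By the Berry–Esseen theorem, a sum of independent variables bounded by 2, with total variance $v$, falls in a given interval of length 2 with probability at most $C/\sqrt v$. This proves (i), where (A2-1) holds with $\kappa=1$.

For (ii), regard $\Delta_m$ as a function of the $m$th coordinate of $G\sim N(0,\Sigma)$. We may assume $\lambda\le1/2$. Let $c_l\in\mathbb R^M$ collect the $l$th normalized Hermite coefficients of the components. Then

$$
\|\Delta\|^2=\sum_{l\ge1}c_l^\top\Sigma^{\circ l}c_l,
$$

where $\Sigma^{\circ l}$ is the entrywise power. By the Schur product theorem, the eigenvalues of $\Sigma^{\circ l}$ lie between the extreme eigenvalues of $\Sigma$. This gives (A2-1), as in Guo and Zhang (2022).

Write $G=V+\sqrt\lambda\,G'$, where $G'$ is standard Gaussian and independent of $V$. Given $V$, the components are independent. Let $v_m(V_m)\le4$ be their conditional variances, and let $v=\sum_mv_m$. Then

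$$
\mathrm Ev=\sum_{l\ge1}\|c_l\|^2\{1-(1-\lambda)^l\}\ge\lambda\|\Delta\|_\oplus^2 .
$$

The correlation matrix of $V$ has norm at most $2/\lambda$. The same Hermite argument therefore gives

$$
\operatorname{Var}v\le(2/\lambda)\sum_m\mathrm Ev_m^2\le(8/\lambda)\,\mathrm Ev .
$$

By Chebyshev's inequality, $P(v\le\mathrm Ev/2)\le C/\|\Delta\|_\oplus^2$. On the complement, apply Berry–Esseen conditionally on $V$. This gives (A2-2) for $\|\Delta\|_\oplus\ge1$, and the other case is trivial. ∎

We record two consequences of (A2-2). Let $\varphi_t$ be the $N(0,t^2)$ density. Splitting the line into intervals of length 2, and using $\varphi_t\le1/t$, we obtain

$$
\sup_z\Pi(|\Delta-z|\le t)\le\frac{2\kappa t}{\|\Delta\|_\oplus}\qquad(t\ge1), \tag{10}
$$

$$
\sup_z\mathrm E\varphi_t(\Delta(x)-z)\le\frac{C}{t+\|\Delta\|_\oplus}\qquad(t\ge1/\kappa). \tag{11}
$$

## Appendix B: Proof of the upper bound in Theorem 2

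Let $I_S$ be the set of the $N$ pairs $(j,m)$ that give $\tau_1(S),\dots,\tau_N(S)$. Break ties so that $I_S=\{(j,m):m\in S,\ j\le N_m\}$, where $\sum_{m\in S}N_m=N$. This notation is also used in Appendix C.

The zero estimator has risk at most $\kappa d$, so it suffices to prove $\mathcal R_n\le Cr_N$. By discarding samples, we may take $n=\lceil(1+\gamma)N\rceil\le2N$. Put $n'=\lceil(n+N)/2\rceil$. Both $n'-N$ and $n-n'+1$ are at least $\gamma N/2$.

*Step 1: Nets.* Put $\eta_S^2=\sigma^2+N\tau_N(S)$. By Assumption 3 and (6), $\kappa^{-2}\le\eta_S^2\le r_N$. Let $\mathcal N_S$ consist of the $f\in\mathcal F_S$ whose coefficients vanish outside $I_S$ and lie in $(\eta_S/\sqrt N)\mathbb Z$.

For $f\in\mathcal F_S$, the squared coefficients outside $I_S$ sum to at most

$$
\sum_{m\in S}a_{N_m+1,m}\le\sum_{m\in S}(N_m+1)\tau_N(S)\le2\eta_S^2 .
$$

Rounding the remaining coefficients toward zero gives $f_0\in\mathcal N_S$ with $\|f-f_0\|_\oplus^2\le3\eta_S^2$.

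*Step 2: Local counting.* Let $t^2\ge r_N$, and number the pairs in $I_S$ by $i=1,\dots,N$. If $f\in\mathcal N_S$ and $\|f-f^*\|_\oplus\le t$, then (2) gives

$$
\sum_{i=1}^N\Big\{\frac{\theta_i^2}{\tau_i(S)}+\frac{N(\theta_i-\theta_i^*)^2}{t^2}\Big\}\le\sum_{m\in S}N_m+N=2N .
$$

Exponentiate this inequality, sum over the lattice, and use $\sum_{\theta\in h\mathbb Z}e^{-(\theta-z)^2/u^2}\le1+\sqrt\pi\,u/h$. The number of such $f$ is then at most

$$
e^{2N}\prod_{i=1}^N\Big(1+\frac{\sqrt\pi\min\{\sqrt{N\tau_i(S)},t\}}{\eta_S}\Big)\le\Big(\frac{Ct}{\eta_S}\Big)^Nw_N(S,t^2)\le\Big(\frac{Ct}{\eta_S}\Big)^Nw_N(S,r_N). \tag{12}
$$

The first inequality uses $\eta_S^2\le\min\{\sigma^2+N\tau_i(S),t^2\}$ for $i\le N$.

*Step 3: The estimator.* Fix a large constant $K\ge\kappa$. Say that a pair $(S,f)$ with $f\in\mathcal N_S$ *passes* if $|y_i-f(x_i)|\le K\eta_S$ for at least $n'$ indices $i$. Let $\hat f$ be the function in the first passing pair in a fixed ordering. If no pair passes, let $\hat f=0$.

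By Markov's inequality, the approximation $f_0$ of $f^*$ from Step 1 misses a given sample with probability at most $4\kappa/K^2$. Thus, for $K$ large, it fails to pass with probability at most $2^n(4\kappa/K^2)^{\gamma N/2}\le e^{-N}$.

By (10), a pair with $\|f-f^*\|_\oplus>u$ passes with probability at most $2^n(2\kappa K\eta_S/u)^{n'}$. Sum this over the shells $2^lt<\|f-f^*\|_\oplus\le2^{l+1}t$, using (12), $\eta_S^2\le r_N$ and $Z_N(r_N)=1$. The probability that some pair at distance more than $t$ passes is at most

$$
(CK)^{2N}\sum_{l\ge0}\Big(\frac{\sqrt{r_N}}{2^lt}\Big)^{n'-N}.
$$

This is at most $e^{-N}$ when $t=K'\sqrt{r_N}$ with $K'$ large. Consequently,

$$
\mathrm E\|\hat f-f^*\|^2\le\kappa K'^2r_N+8\kappa d\,e^{-N}\le Cr_N,
$$

because $d\le N$ and $r_N\ge\kappa^{-2}$. ∎

## Appendix C: Proof of the lower bound in Theorem 2

We draw a support with probability proportional to a volume, and show that a draw from the posterior is far from the truth. The change of measure in Lemma 10 is the planting argument of Achlioptas and Coja-Oghlan (2008), used for all-or-nothing transitions by Mossel et al. (2023). The negative moment in Lemma 9 follows the energy method of Kaufman (1968).

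The constants in this appendix may also depend on two parameters $\epsilon,\delta\in(0,1/8]$. For Theorem 2, set both to $1/8$.

### C.1. The prior

Since $\mathcal R_n$ is nonincreasing in $n$, take $n=\lfloor(1-\gamma)N\rfloor$. Put

$$
r=\min\{r_N,d\},\qquad\beta=\gamma/2,\qquad D=\lfloor\gamma N/4\rfloor,\qquad\ell=n+2D\le(1-\beta)N .
$$

For $N_0$ large, $D\ge\gamma N/8\ge1$. We may assume $\sigma^2\le r$, since otherwise (8) is trivial. Define

$$
v_i(S)=\min\Big\{1,\frac{\sigma^2+N\tau_i(S)}r\Big\},\qquad w(S)=\prod_{i\le N}v_i(S)^{1/2},\qquad W(S)=\prod_{i\le\ell}v_i(S)^{1/2}.
$$

Let $\bar w=\max_Sw(S)$ and $\bar Z=\sum_SW(S)$. Note that $\sum_Sw(S)=Z_N(r)\ge1$.

Draw $S$ with probability $\pi(S)=W(S)/\bar Z$. For $m\in S$, let

$$
f_m=(1-\epsilon)\sqrt{a_{1,m}r/d}\;\phi_{1,m}+\sum_{j\le N_m}u_{j,m}\phi_{j,m},
$$

where the $u_{j,m}$ are independent and uniform on $[-h_{j,m},h_{j,m}]$, with

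$$
h_{j,m}^2=\epsilon^2\min\Big\{\frac{a_{j,m}}{N_m},\frac r{\kappa N}\Big\}.
$$

The triangle inequality, $r\le d\le N$ and $a_{1,m}\ge1/\kappa$ give

$$
f\in\mathcal F_S,\qquad\|f\|_\oplus^2\le r,\qquad\|f_m\|^2\ge(1-2\epsilon)^2a_{1,m}r/d\quad(m\in S). \tag{13}
$$

Let $h_{(1)}\ge\dots\ge h_{(N)}$ be the sorted half-widths. At most $D$ pairs in $I_S$ have $j<\gamma N_m/4$. Every other pair has $Nh_{j,m}^2\ge c\min\{Na_{j,m}/j,r\}$. Hence, for $i\le N-D$,

$$
Nh_{(i)}^2\ge c\min\{N\tau_{i+D}(S),r\},\qquad\sigma^2+Nh_{(i)}^2\ge c\,r\,v_{i+D}(S). \tag{14}
$$

Write $X=(x_i)_{i\le n}$ and $Y=(y_i)_{i\le n}$, with $f$ as the truth. Let $(S',f')$ be drawn from the posterior, independently of $(S,f)$ given the data. In any Hilbert norm, the Bayes risk is half the expected squared distance between $f$ and $f'$. Thus

$$
\mathcal R_n\ge\tfrac12\mathrm E\|f-f'\|^2\ge\tfrac1{2\kappa}\mathrm E\|f-f'\|_\oplus^2 . \tag{15}
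$$

This holds for every prior on $\mathcal F$.

If $\sigma=0$, we keep the prior and add noise of standard deviation $\sigma'\in(0,1)$, so that densities exist. The estimates under (A3-2) will not depend on $\sigma'$. Realizing the noise as a Brownian motion at time $\sigma'^2$, martingale convergence shows that the Bayes risk tends to the noiseless one as $\sigma'\downarrow0$.

### C.2. Three lemmas

Put $d'=\lfloor\beta d\rfloor$. Call $T$ *close* to $S$ if $|S\setminus T|\le\beta d'/4$. If $T$ is not close to $S$, then $|S\setminus T|\ge\beta^2d/8$, whether or not $d'=0$. In that case, (13) gives

$$
\|f_{S\setminus T}\|_\oplus^2\ge cr. \tag{16}
$$

**Lemma 8.** *At most $(2e)^d\,\bar w^{\beta/2}\bar Z$ supports are close to a given support.*

*Proof.* The $v_i(S)$ are nonincreasing and at most one. So $W(S)\ge w(S)^{1-\beta}$, and

$$
\bar Z\ge\bar w^{-\beta}\ge1. \tag{17}
$$

Let $S_0$ attain $\bar w$, and delete its $d'$ elements with the smallest $N_m$. At least $(1-\beta)N\ge\ell$ pairs of $I_{S_0}$ remain. Every support $T$ containing the remaining elements therefore has $W(T)\ge\bar w$. There are $\binom{M-d+d'}{d'}\ge(M/d)^{d'}$ such supports, so $\bar Z\ge\bar w(M/d)^{d'}$.

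Together with (17), this gives $\bar Z^2\ge\bar Z^{1+\beta}\ge(M/d)^{\beta d'}$. Using (17) again,

$$
\bar Z=\bar Z^{1/2}\bar Z^{1/2}\ge\bar w^{-\beta/2}(M/d)^{\beta d'/4}.
$$

Finally, $\binom Mh\le e^d(M/d)^h$. The number of close supports is thus at most

$$
\sum_{h\le\beta d'/4}\binom dh\binom Mh\le(2e)^d(M/d)^{\beta d'/4}.\qquad∎
$$

Let $p(y\mid X,T)$ be the density of $Y$ given the inputs and the support $T$. Let $\mathrm E_f$ denote expectation over the data when the truth is $f$.

**Lemma 9.** *There are events $\Omega_T$, depending only on $X$ and of probability at least $1-\delta$, such that for all $S,T$ and $f\in\mathcal F_S$,*

$$
\mathrm E_f\big[1_{\Omega_T}\,p(Y\mid X,T)\big]\le C^N\min\Big\{\frac{r^{-n/2}}{W(T)},\ \|f_{S\setminus T}\|_\oplus^{-n}\Big\}.
$$

*Proof.* In this proof, $h_{j,m}$, $\tau_i$ and $v_i$ refer to $T$.

*Case (A3-1).* Let $\Omega_T$ be the whole space, and let $\tilde f$ be drawn from the prior given $T$. By (11) and independence of the samples,

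$$
\mathrm E_f\,p(Y\mid X,T)\le C^n\,\mathrm E\big(\sigma+\|f-\tilde f\|_\oplus\big)^{-n}.
$$

Since $\|f-\tilde f\|_\oplus\ge\|f_{S\setminus T}\|_\oplus$, the second bound follows.

For the first bound, use the $n+1$ coefficients with the largest half-widths. For $t\ge\sigma$, Markov's inequality and (14) give

$$
\begin{aligned}
P(\|f-\tilde f\|_\oplus\le t)&\le e^N\,\mathrm E\exp\big(-N\|f-\tilde f\|_\oplus^2/t^2\big)\\
&\le e^N\prod_{i\le n+1}\min\Big\{1,\frac t{\sqrt Nh_{(i)}}\Big\}\\
&\le C^N\prod_{i\le n+1}\frac t{\sqrt{rv_{i+D}}}\le\frac{C^N(t/\sqrt r)^{n+1}}{W(T)} .
\end{aligned}
$$

Therefore

$$
\mathrm E\big(\sigma+\|f-\tilde f\|_\oplus\big)^{-n}\le r^{-n/2}+\int_\sigma^{\sqrt r}nt^{-n-1}P(\|f-\tilde f\|_\oplus\le t)\,dt\le\frac{C^Nr^{-n/2}}{W(T)} .
$$

*Case (A3-2).* We may assume $\sigma<1$, since otherwise (A3-1) holds. By (4) and (6), $r\ge N\tau_N\ge(\log N)^2$. Hence, for $i\le N$,

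$$
(\log N)^2\le rv_i\le2\min\{N\tau_i,r\}. \tag{18}
$$

Let $z_i=(h_{j,m}\phi_{j,m}(x_i))_{(j,m)\in I_T}$. Its blocks, indexed by $m$, are independent and centered, and they have norm at most 1 by (3). Its covariance is $\operatorname{diag}(h_{j,m}^2)$.

Let $\rho_i$ be the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$, and condition on these earlier vectors. A projection of rank at most $i-1$ captures at most the $i-1$ largest variances. By (14) and (18),

$$
\mathrm E\rho_i^2\ge\sum_{l\ge i}h_{(l)}^2\ge Dh_{(i+D)}^2\ge c\,r\,v_{i+2D}\ge c(\log N)^2 .
$$

We use the following consequence of the convex distance inequality of Talagrand (1995). If $F$ is a convex 1-Lipschitz function of independent blocks of norm at most 1, then

$$
P(|F-\operatorname{med}F|\ge u)\le4e^{-u^2/16}.
$$

In particular, $\operatorname{med}F\ge(\mathrm EF^2)^{1/2}-8$. Apply this to $F=\rho_i$ and take a union bound. For $N_0$ large, the event

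$$
\Omega_T=\{\rho_i^2\ge c\,r\,v_{i+2D}/4\ \text{ for all }i\le n\}
$$

has probability at least $1-4Ne^{-c'(\log N)^2}\ge1-\delta$. On this event, every $\rho_i\ge1$.

The uniform density on $[-h,h]$ is at most $3\varphi_h$. Hence $p(y\mid X,T)$ is at most $3^N$ times the density obtained with Gaussian $u_{j,m}\sim N(0,h_{j,m}^2)$. Factoring that density into conditional densities gives

$$
p(y\mid X,T)\le3^N\prod_{i=1}^n\varphi_{s_i}\big(y_i-b_i(y_1,\dots,y_{i-1})\big).
$$

Here $s_i\ge\rho_i$, and both $s_i$ and the functions $b_i$ depend only on the input coordinates in $T$. On $\Omega_T$, the right side is at most $3^N\prod_i\rho_i^{-1}\le C^Nr^{-n/2}/W(T)$. This is the first bound.

For the second bound, condition on the noise and on the input coordinates in $T$. The variables $f_{S\setminus T}(x_i)$ remain i.i.d. Integrate them out in the order $i=n,\dots,1$. By (11), each contributes a factor of at most $C/\|f_{S\setminus T}\|_\oplus$. ∎

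**Lemma 10.** *For any families of supports $\mathcal A(S)$,*

$$
P(S'\in\mathcal A(S))\le3\delta+C^N\,\mathrm E\sum_{T\in\mathcal A(S)}\min\Big\{\frac1{\bar Z},\ \pi(T)\Big(\frac{\sqrt r}{\|f_{S\setminus T}\|_\oplus}\Big)^n\Big\}.
$$

*Proof.* Let $p(y\mid X)=\sum_T\pi(T)p(y\mid X,T)$. By (13), $\mathrm E\|Y\|^2\le(\kappa+1)nr$. So, with probability at least $1-\delta$, $Y$ lies in a fixed ball of volume at most

$$
V=(2\pi e(\kappa+1)r/\delta)^{n/2}.
$$

The part of this ball where $p(y\mid X)<\delta/V$ has probability at most $\delta$. Thus $p(Y\mid X)\ge C^{-N}r^{-n/2}$ with probability at least $1-2\delta$.

The pairs $(X,S')$ and $(X,S)$ have the same law, so $\Omega_{S'}$ fails with probability at most $\delta$. Given the data and the truth, $S'=T$ has probability $\pi(T)p(Y\mid X,T)/p(Y\mid X)$. Insert the lower bound on the denominator and apply Lemma 9. ∎

### C.3. Proof of (8)

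By Lemmas 8 and 10, and since $d\le N$,

$$
P(S'\text{ is close to }S)\le3\delta+C^N\bar w^{\beta/2}. \tag{19}
$$

Choose $K$ so that $C^Ne^{-K\beta N/2}\le1/8$.

Suppose first that $\bar w\le e^{-KN}$. With probability at least $1/2$, $S'$ is not close to $S$. Then (15) and (16) give $\mathcal R_n\ge cr$.

Suppose next that $\bar w>e^{-KN}$, and let $S_0$ attain $\bar w$. Since $v_\ell(S_0)^{(N-\ell)/2}\ge\bar w$, we have $v_\ell(S_0)\ge e^{-2K/\beta}$. Put $h=h_{(n+D)}$ for the support $S_0$. By (14),

$$
\sigma^2+Nh^2\ge cr.
$$

It remains to show $\mathcal R_n\ge cNh^2$ when $h>0$. We use the van Trees argument [Gill and Levit (1995)].

Let the $n+D$ coefficients with the largest half-widths be independent, with density $h^{-1}\cos^2(\pi u/(2h))$ on $[-h,h]$. Set all other coefficients to zero. This prior $g$ is supported in $\mathcal F_{S_0}$, and its Fisher information matrix is $(\pi/h)^2I$.

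Condition on the inputs and the noise. The data, and hence any estimator $\hat\theta$, are invariant under shifts of $\theta$ along a subspace of dimension at least $D$. For a unit vector $v$ in that subspace, integration by parts gives

$$
\mathrm E\big[\langle\hat\theta-\theta,v\rangle\,\partial_v\log g(\theta)\big]=1.
$$

By the Cauchy–Schwarz inequality, $\mathrm E\langle\hat\theta-\theta,v\rangle^2\ge h^2/\pi^2$. Summing over an orthonormal basis of the subspace and using (15), we get $\mathcal R_n\ge Dh^2/(\kappa\pi^2)\ge cNh^2$. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For $N=n^*-1$, we have $Z_N(d)\ge1$, so $r_N\ge d$. The lower bound follows from (8), with $\gamma/2$ in place of $\gamma$, and from $\sigma^2=o(d)$.

For the upper bound, let $N=\lceil(1+\gamma/3)n^*\rceil$ and $\zeta=\sigma^2/d+d/n^*$, so that $\zeta\to0$. By (4), $(\sigma^2+n^*\tau_i(S))/d\le\zeta$ for $i>n^*$. Hence, for every fixed $\epsilon\in(0,1)$, eventually

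$$
Z_N(\epsilon d)\le(2/\epsilon)^{N/2}\zeta^{(N-n^*)/2}Z_{n^*}(d)<1 .
$$

Thus $r_N=o(d)$. Apply (7) with $\gamma/3$ in place of $\gamma$. ∎

*Proof of Theorem 4.* Put $b_j=\max\{a_j,\sigma^2/d\}$ and $\Lambda(J)=\frac12\sum_{j\le J}\log(1/b_j)$. Then $\Lambda(J^*-1)<L\le\Lambda(J^*)$. The ratio $\Lambda(J)/J$ is nondecreasing, and by (3) it tends to infinity when $J\to\infty$. Therefore $J^*=o(L)$.

Let $N\ge d$, $J=N/d$, and $j=\lceil i/d\rceil$ for $i\le N$. Then

$$
\frac{b_j}2\le\min\Big\{1,\frac{\sigma^2+N\tau_i(S)}d\Big\}\le\Big(1+\frac Jj\Big)b_j .
$$

Also $\sum_{j\le\lceil J\rceil}\log(1+J/j)=O(J)$ and $dL\le\log\binom Md\le d(L+1)$. It follows that

$$
L-\Lambda(\lceil J\rceil)-CJ\le d^{-1}\log Z_N(d)\le L-\Lambda(\lfloor J\rfloor)+CJ .
$$

For $J\le(1-\epsilon)J^*$, the left side is at least $\epsilon L/2-o(L)$. For $J=\lceil(1+\epsilon)J^*\rceil$, the right side is at most $-\epsilon L+o(L)$. Thus $n^*\sim dJ^*$. This computation does not use Assumption 3. Theorem 3 now gives the limit zero above the threshold.

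Below the threshold, use the prior of Appendix C with $N=n^*-1$, $r=d$, and $\gamma/2$ in place of $\gamma$. The distribution $\pi$ is now uniform. By (4), $v_i(S)\le\sigma^2/d+4d/N\to0$ for $i\ge N/2$, so $\bar w^{1/N}\to0$.

Let $\mathcal A(S)$ consist of the supports that are close to $S$ or share at least $\epsilon d$ elements with it. Supports of the second kind have total prior mass at most $2^d(d/M)^{\epsilon d}$. In Lemma 10, use the first term of the minimum and Lemma 8 for the close supports. Use the second term and (16) for the others. Since $N=o(dL)$,

$$
P(S'\in\mathcal A(S))\le3\delta+C^N\bar w^{\beta/2}+C^Ne^{-\epsilon dL}=3\delta+o(1).
$$

Outside this event, $|S\triangle S'|\ge2(1-\epsilon)d$. For independent inputs, $\|\cdot\|=\|\cdot\|_\oplus$. Hence (13) and the first inequality in (15) give

$$
\mathcal R_n\ge(1-3\delta-o(1))(1-\epsilon)(1-2\epsilon)^2a_1d .
$$

Let $\epsilon,\delta\downarrow0$. The zero estimator shows that $\mathcal R_n\le a_1d$. ∎

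## Appendix E: Proof of Theorem 7

We show that the inactive kernels interpolate the data with a small penalty. The geometric step follows the method for random polytopes of Litvak et al. (2005) and Guédon et al. (2022). Fix $\epsilon\in(0,1)$.

For $m>d$, let $\xi_m=(\phi_1(x_i^{(m)}))_{i\le n}$. Its entries are independent and centered, have variance one, and are bounded by $\sqrt\kappa$. By the Paley–Zygmund inequality, there is $c_0\in(0,1)$ such that $P(\langle u,\xi_m\rangle\ge c_0\|u\|)\ge c_0$ for all $u$.

Split $\{1,\dots,n\}$ into $B=\lfloor L/(2\log(1/c_0))\rfloor$ blocks of nearly equal size. Write $u_{[b]}$ for the restriction of $u$ to block $b$. By independence of the blocks, each half-space

$$
A_u=\Big\{\xi:\ \langle u,\xi\rangle\ge c_0\sum_b\|u_{[b]}\|\Big\}
$$

has probability at least $p=e^{-L/2}$.

We use the relative Vapnik–Chervonenkis inequality [Anthony and Shawe-Taylor (1993)]. Among $M'\ge n+1$ i.i.d. points in $\mathbb R^n$, every half-space of probability at least $p$ contains at least $M'p/2$ points, except on an event of probability at most

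$$
4\Big(\frac{2eM'}{n+1}\Big)^{n+1}e^{-M'p/16}.
$$

Take $M'=M-d$. Then $M'p\ge de^{L/2}/2$, while the logarithm of the prefactor is $O(dL^2)$. So, with probability tending to one, every $A_u$ contains at least $d$ of the $\xi_m$.

We have $\mathrm Ey_i^2=O(d)$, $\mathrm Ey_i^4=O(d^2)$ and $B^2=o(n)$. Chebyshev's inequality gives $\max_b\|y_{[b]}\|^2\le Cnd/B=o(d^2)$ with probability tending to one. On these two events, for all $u$,

$$
\langle u,y\rangle\le\max_b\|y_{[b]}\|\sum_b\|u_{[b]}\|\le\epsilon\max_{T\subset\{d+1,\dots,M\}}\sum_{m\in T}|\langle u,\xi_m\rangle| .
$$

The right side is the support function of the convex set

$$
\Big\{\sum_{m>d}c_m\xi_m:\ |c_m|\le\epsilon,\ \sum_m|c_m|\le\epsilon d\Big\}.
$$

Hence $y$ belongs to this set. Put $\bar\lambda=\lambda_1+\lambda_2+\lambda_3$. Since $\|\phi_1\|_n\le\|\phi_1\|_{\mathcal H_m}\le\sqrt\kappa$, the corresponding interpolant has objective value at most $C\epsilon d\bar\lambda$ in (9). The total penalty of $\hat f$ obeys the same bound.

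For $m\le d$, let $\hat\theta_m=\langle\hat f_m,\phi_1\rangle_{L_2(\Pi)}$. Then $|\hat\theta_m|\le\|\hat f_m\|_{\mathcal H_m}$. Apply the bounded differences inequality to the $\mathcal H_m$-valued average of $\phi_1(x_i^{(m)})k_m(x_i,\cdot)$, and take a union bound over $m\le d\le n$. With probability tending to one, uniformly in the tuning,

$$
|\hat\theta_m|\le C\|\hat f_m\|_n+C\sqrt{\log(n)/n}\,\|\hat f_m\|_{\mathcal H_m}\qquad(m\le d).
$$

For every tuning in $\Theta$, the penalty of $\hat f_m$ is therefore at least $c\bar\lambda\min\{|\hat\theta_m|,\hat\theta_m^2\}$. Hence

$$
\sum_{m\le d}\min\{|\hat\theta_m|,\hat\theta_m^2\}\le C\epsilon d .
$$

All but $C\sqrt\epsilon\,d$ of these coefficients thus satisfy $|\hat\theta_m|\le\epsilon^{1/4}$. For small $\epsilon$, orthogonality gives

$$
\|\hat f-f^*\|^2\ge\sum_{m\le d}(\hat\theta_m-\sqrt{a_1})^2\ge(1-C\sqrt\epsilon)(\sqrt{a_1}-\epsilon^{1/4})^2d .
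$$

Since $\|f^*\|^2=a_1d$ and $\epsilon$ is arbitrary, the theorem follows. ∎
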